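# On the Computational Limits of Parameter Estimation in Softmax-Contaminated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a softmax-contaminated mixture of experts, a logistic gate mixes a frozen pre-trained expert with a trainable prompt. Yan et al. (2025) bounded the error of the maximum likelihood estimator (MLE) in terms of the distance $\Delta$ between the two experts. We determine the best dependence on $\Delta$ that a polynomial-time estimator can have. On well-conditioned instances, the MLE needs $\Delta^{-2}$ samples, up to logarithms and factors polynomial in the dimension and the condition number. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time estimators need $\Delta^{-6}$ samples, even to learn the scalar gating bias to constant accuracy. If the prompt variance is at most the pre-trained variance, they need $\Delta^{-4}$. A single polynomial-time estimator attains both exponents. The results cover sigmoid, tanh and linear experts, and the lower bounds use one explicit continuous input distribution in each dimension.

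## 1 Introduction

A mixture of experts (MoE) combines several regression models through a gate that depends on the input. In a *contaminated* MoE, one expert is pre-trained and frozen, and only the gate and a second expert, the prompt, are learned. Yan et al. [1] study this model of fine-tuning with a softmax gate. Their harder case is the non-distinguishable one, in which both experts come from the same Gaussian family and the distance $\Delta$ between their parameters may shrink with the sample size $n$. There they give the MLE rate $n^{-1/2}\Delta^{-2}$ for the gating bias and $n^{-1/2}\Delta^{-1}$ for the other parameters.

These rates describe the global maximizer of a non-concave likelihood, and the experiments in [1] start the EM algorithm near the truth. We ask how far the rates can be improved, and whether they can be reached at all, in time polynomial in $n$ and the dimension $d$. Our contributions are as follows.

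*(i) An efficient estimator.* In Section 3.1 we give a polynomial-time estimator that needs no initialization. It matches the MLE's dependence on $n$ and $\Delta$ once $n$ exceeds an explicit threshold, which is at most of order $\Delta^{-6}$.

*(ii) Matching lower bounds.* In Section 3.2 we show that, below the threshold, every polynomial-time estimator has constant error unless $\mathrm{NP}=\mathrm{RP}$. This happens on instances where the MLE has error $n^{-1/3+\epsilon}$.

*(iii) The role of the variance.* The threshold is not monotone in the prompt variance. It jumps from $\Delta^{-4}$ to $\Delta^{-6}$ when the prompt variance exceeds the pre-trained variance by about $\Delta^2$.

Table 1 summarizes the rates. When the prompt is no noisier than the pre-trained model, the rates of [1] for the gating bias and the expert are exactly the best possible in polynomial time. In general, they cannot be reached in polynomial time.

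**Table 1.** Factors multiplying $n^{-1/2}$ in the estimation error. The last three rows are optimal in the sense of Corollary 1.

| Setting | Gating bias $\tau$ | Gating slope $\beta$ | Expert $\eta$ |
|---|---|---|---|
| MLE rates stated in [1] | $\Delta^{-2}$ | $\Delta^{-1}$ | $\Delta^{-1}$ |
| No time limit | $\Delta^{-1}$ | $\Delta^{-1}$ | $1$ |
| Polynomial time, $\nu^*\le\nu_0$ | $\Delta^{-2}$ | $\Delta^{-2}$ | $\Delta^{-1}$ |
| Polynomial time | $\Delta^{-3}$ | $\Delta^{-3}$ | $\Delta^{-2}$ |

**Notation.** We write $\sigma(t)=1/(1+e^{-t})$, $\phi_{\mu,\nu}$ for the $N(\mu,\nu)$ density, and $\phi=\phi_{0,1}$. The Hellinger distance is $d_H$, with $d_H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Sample averages and empirical $L^2$ norms are $P_n$ and $\|\cdot\|_n$. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the activation $\psi$ and the radius $B$ below. They never depend on $d$.

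## 2 Preliminaries

### 2.1 Problem Setup

**Problem setting.** We observe $n$ i.i.d. pairs $(X_i,Y_i)$. The input has a distribution $P_X$ on the unit ball of $\mathbb R^d$. The response has conditional density $p_{G_*}$, where for $G=(\beta,\tau,\eta,\nu)$,
$$p_G(y|x)=(1-\lambda_G(x))\,\phi_{\psi(\eta_0^\top x),\nu_0}(y)+\lambda_G(x)\,\phi_{\psi(\eta^\top x),\nu}(y),\qquad \lambda_G(x)=\sigma(\beta^\top x+\tau).$$
The pre-trained parameters are known, with $\nu_0=1$ and $\|\eta_0\|\le B/4$ for a fixed $B>0$. The parameter space is
$$\Xi=\{G:\ \|\beta\|,|\tau|,\|\eta\|\le B,\ |\nu-1|\le 1/2\},$$
and $\Xi^\circ$ is the same set with all four bounds halved. The activation $\psi$ is real analytic near $[-B,B]$, satisfies $\psi'>0$ there, and can be evaluated to $b$ bits in time polynomial in $b$. Examples are the sigmoid and tanh experts of [1] and the identity. We put
$$u=\eta-\eta_0,\qquad v=\nu-1,\qquad \mu_G(x)=\psi(\eta^\top x)-\psi(\eta_0^\top x),\qquad \Delta_*=\|(u^*,v^*)\|.$$

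**Estimators.** The MLE $\widehat G_n$ maximizes the likelihood over $\Xi$. An estimator is *efficient* if it is a randomized algorithm that reads the data and $\eta_0$ in binary and runs in time polynomial in $n$ and $d$.

**Related work.** Minimax rates for contaminated models with constant weights appear in [2, 3]. Since [1], its rates have been carried over to classification [4], and separation-dependent MLE bounds have been derived for general softmax MoE [5]. None of these works gives a computational lower bound. Deb et al. [6] showed that a non-constant logistic weight can restore identifiability in a two-component mixture, which is also why the MLE is fast on our instances.

On the computational side, Makkuva et al. [7] learn MoE models with Gaussian inputs through polynomial transforms of the response. Yi et al. [8] show that fitting two linear regressions to arbitrary data is NP-hard, but this does not yield a sample threshold. Known sample gaps for mixtures of regressions use sparsity, together with either a restricted class of algorithms [9, 10] or an average-case conjecture [11]. Gaps based on worst-case assumptions are known for sparse regression with ill-conditioned designs [12] and for specially constructed concept classes [13]. Like the reduction in [13], ours simulates the data faithfully only up to a certain sample size. To our knowledge, no such gap was known for a contaminated MoE.

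**Challenges.** First, a reduction must generate data without knowing the true parameter, although that parameter is stably determined by the same data. Second, a single scalar, $\tau$, must be hard to estimate. Third, the matching algorithm must work without smoothness of the input distribution.

### 2.2 Fundamental Properties

Given $X=x$, the residual $R=Y-\psi(\eta_0^\top X)$ has density $q_{\lambda,\mu,v}=(1-\lambda)\phi+\lambda\phi_{\mu,1+v}$, with $\lambda=\lambda_G(x)$ and $\mu=\mu_G(x)$. Let $H_k$ be the probabilists' Hermite polynomials, and let $M_k=M_k^G(x)=\mathbb E[H_k(R)\mid X=x]$. Then $\sum_{k\ge1}M_kz^k/k!=\lambda(e^{\mu z+vz^2/2}-1)$, so
$$M_1=\lambda\mu,\qquad M_2=\lambda(\mu^2+v),\qquad M_3=\lambda(\mu^3+3v\mu).\tag{1}$$
Write $\|g\|_\phi^2=\int g^2/\phi$. The results of this subsection are proved in Appendix B.

**Lemma 1.** *Let $q=q_{\lambda,\mu,v}$ and $q'=q_{\lambda',\mu',v'}$ have parameters in the ranges allowed by $\Xi$.*

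*(a) We have $d_H^2(q,q')\le \mathrm{KL}(q',q)\lesssim\|q-q'\|_\phi^2$ and*
$$\|q-q'\|_\phi\lesssim|\lambda-\lambda'|(|\mu'|+|v'|)+|\mu-\mu'|+|v-v'|.$$

*(b) For $k\le4$, $|M_k-M_k'|\lesssim d_H(q,q')$.*

*(c) If a dot denotes any directional derivative in $(\lambda,\mu,v)$, then $\|\dot q\|_\phi\lesssim\sum_{k=1}^4|\dot M_k|$.*

We use the loss
$$D(G,G_*)=\Delta_*\|(\beta,\tau)-(\beta^*,\tau^*)\|+\|(\eta,\nu)-(\eta^*,\nu^*)\|.$$
Lemma 1(a) gives
$$\mathrm{KL}\big(p_{G_*}(\cdot|x),p_G(\cdot|x)\big)\lesssim D^2(G,G_*).\tag{2}$$
As in [1], rates come from inequalities in the opposite direction. Since the dimension grows, we must keep track of the constant.

**Definition 1 (Regularity).** Let $K\ge2$. A parameter $G_*\in\Xi^\circ$ with $\Delta_*>0$ is *$K$-regular* under $P_X$ if
$$\mathbb E_X\,d_H\big(p_G(\cdot|X),p_{G_*}(\cdot|X)\big)\ge D(G,G_*)/K\qquad\text{for all }G\in\Xi.$$

By (2), this is the strongest possible Hellinger lower bound, up to the factor $K$. Hardness on regular instances is therefore not caused by poor identifiability.

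**Proposition 1 (Statistical benchmark).** *If $G_*$ is $K$-regular, then $\mathbb EXX^\top\succeq cK^{-2}I$, $d\lesssim K^2$, and for $n\ge2$,*
$$\mathbb E\,D^2(\widehat G_n,G_*)\lesssim K^2d\,\log n/n.$$

The source of hardness is that two different values of $(\lambda,\mu)$ can look almost the same at one input.

**Proposition 2 (An ambiguous pair).** *Let $|v|\le\delta\le c$, $0<\alpha\le1$ and $\kappa>0$. For $t=\pm1$ put*
$$\lambda_t=\kappa e^{t\alpha/2},\qquad \mu_t=\delta e^{-t\alpha/2},$$
*and suppose that $\lambda_{\pm1}\le1$. Then*
$$\|q_{\lambda_1,\mu_1,v}-q_{\lambda_{-1},\mu_{-1},v}\|_\phi\lesssim|v-\delta^2|+\delta^3.$$

## 3 Convergence Analysis of Efficient Estimation

### 3.1 Upper Bound

Let $C_0$ be a large constant, fixed in the proof. Call a $K$-regular parameter *resonant* if
$$K^{-C_0}\|u^*\|^2\le v^*\le C_0\|u^*\|^2.$$
Define
$$S_*=\begin{cases}\|u^*\|^3&\text{if }G_*\text{ is resonant},\\ \|u^*\|^2+|v^*|&\text{otherwise.}\end{cases}$$
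We always have $\Delta_*^3\lesssim S_*\lesssim\Delta_*$. If $\nu^*\le\nu_0$, then $S_*\gtrsim\Delta_*^2$.

**Theorem 1.** *There is an efficient estimator $\widetilde G_n$, which uses neither $K$ nor $P_X$, such that for every $K$-regular $G_*$ and every $n\ge2$,*
$$\mathbb E\,D^2(\widetilde G_n,G_*)\le K^C\,\frac{\Delta_*^2}{S_*^2}\,\frac{\log n}{n}.$$
*If $n/\log n\ge K^CS_*^{-2}$, then moreover $\mathbb E\,D^2(\widetilde G_n,G_*)\lesssim K^6\log n/n$.*

The proof is in Appendix A.1. The estimator learns the functions in (1) by kernel regression and solves (1) for the gate value at each input. It then recovers the parameters by least squares.

### 3.2 Computational Lower Bounds

In the next theorem, $\eta_0$ is any fixed rational multiple of the last coordinate vector with $\|\eta_0\|\le B/4$.

**Theorem 2.** *There are a constant $c_0>0$, an infinite set $\mathbb D$ of dimensions, and explicit input distributions $P_d$ with densities, for $d\in\mathbb D$, such that the following holds. For $0<\delta\le c_0$ and $|v|\le\delta$, there are parameter sets $\mathcal G_d(\delta,v)$ with these properties.*

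*(a) Every $G_*\in\mathcal G_d(\delta,v)$ is $d^5$-regular under $P_d$, with $\|u^*\|\asymp\delta$ and $v^*=v$.*

*(b) Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $n,\delta,v$ be functions of $d$ computable in time polynomial in $d$, with $n$ polynomially bounded and*
$$n\,(|v-\delta^2|+\delta^3)^2\le c_0.\tag{3}$$
*Fix an efficient estimator $\overline G_n$ and any one of the three events*
$$|\overline\tau_n-\tau^*|\ge c_0,\qquad\|\overline\beta_n-\beta^*\|\ge c_0,\qquad\|\overline\eta_n-\eta^*\|\ge c_0\Delta_*.$$
*For infinitely many $d$, this event has probability greater than $1/3$ under some $G_*\in\mathcal G_d(\delta,v)$.*

The proof is in Appendix A.2. Errors of these orders are already attained by ignoring the data and returning $(0,0,\eta_0,\nu_0)$. Two consequences follow.

*(i) The size of the gap.* Take $\delta=d^{-p}$, $v=\delta^2$ and $n=\lfloor c_0\delta^{-6}\rfloor$. By Proposition 1, the MLE estimates $\tau^*$ with error $O(n^{-1/3+1/p})$. No efficient estimator is uniformly consistent, although the dimension is only of order $n^{1/(6p)}$.

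*(ii) The dependence on the variance.* Take $v=\pm\delta^b$ with rational $b\ge1$, and $\delta=d^{-p}$ with $p$ large. Theorems 1 and 2 locate the sample size needed in polynomial time, up to logarithms and a factor $d^C$ with $C$ independent of $p$. It is $\delta^{-2\min\{b,2\}}$, except at $v=+\delta^2$, where it is $\delta^{-6}$.

We now state the result for weighted risks of the kind used in [1]. An estimator *has exponent $a$ for $\tau$* if there is a constant $C'$ such that
$$\mathbb E\big[\Delta_*^{2a}|\overline\tau_n-\tau^*|^2\big]\le(K\log n)^{C'}/n$$
for all $n\ge2$, $d$, $K$, $P_X$, $\eta_0$ and all $K$-regular $G_*$. Since $d\lesssim K^2$, this allows any polynomial dependence on $d$. Exponents for $\beta$ and $\eta$ are defined in the same way, using $\|\overline\beta_n-\beta^*\|$ and $\|\overline\eta_n-\eta^*\|/\Delta_*$.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For each of $\tau$, $\beta$ and $\eta$, the least attainable exponent is:*

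- *$1$ among all estimators;*
- *$2$ among efficient estimators, if only parameters with $\nu^*\le\nu_0$ are considered;*
- *$3$ among efficient estimators in general.*

The proof is in Appendix A.3.

The distribution $P_d$ consists of $O(d)$ points with a very small continuous perturbation. The next result, proved in Appendix A.4, shows that a hard distribution cannot be well spread. For example, the uniform distribution on the ball has no gap.

**Proposition 3 (Well-spread inputs).** *Suppose that $d\ge2$ and that every two-dimensional orthogonal projection of $X$ has density at least $1/K$ on the centred disc of radius $1/K$. Then Theorem 1 holds with $S_*$ replaced by $\Delta_*$.*

### 3.3 Practical Implications

*1. Overlap can cost more than MLE theory predicts.* In the worst case, halving the distance between the experts multiplies the sample size needed by the MLE by 4, and the sample size needed in polynomial time by 64.

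*2. The difficulty is in the initialization.* Step 4 of Appendix A.1 shows that a local iteration succeeds with $K^C\Delta_*^{-2}$ samples when it starts near the truth. Experiments that start there need not reveal the gap.

## 4 Conclusion

We have found the optimal dependence on expert overlap for polynomial-time estimation of regular softmax-contaminated MoE models. The worst-case sample size is the cube of the statistical one.

The lower bounds concern growing dimension and worst-case inputs, so they do not contradict the fixed-dimension results of [1]. We have not optimized the powers of $K$, and we give no lower bound for $\nu$ alone. The exponents for several prompts remain open.

## References

[1] F. Yan, H. Nguyen, D. Le, P. Akbarian, N. Ho, A. Rinaldo. On minimax estimation of parameters in softmax-contaminated mixture of experts. NeurIPS, 2025. arXiv:2505.18455.

[2] S. Gadat, J. Kahn, C. Marteau, C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. Ann. Inst. H. Poincaré Probab. Statist., 2020.

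[3] F. Yan, H. Nguyen, D. Le, P. Akbarian, N. Ho. Understanding expert structures on minimax parameter estimation in contaminated mixture of experts. AISTATS, 2025.

[4] F. Yan, D. Le, T. Pham, H. Nguyen, N. Ho. Improving minimax estimation rates for contaminated mixture of multinomial logistic experts via expert heterogeneity. arXiv:2602.00939.

[5] H. Nguyen, D. Le, A. Rinaldo, N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

[6] N. Deb, S. Saha, A. Guntuboyina, B. Sen. Two-component mixture model in the presence of covariates. arXiv:1810.07897.

[7] A. Makkuva, S. Oh, S. Kannan, P. Viswanath. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. ICML, 2019.

[8] X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. ICML, 2014.

[9] J. Fan, H. Liu, Z. Wang, Z. Yang. Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

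[10] G. Arpino, R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

[11] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

[12] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

[13] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

[14] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

[15] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

[17] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inform. Theory, 1991.

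## A Proof of Main Results

### A.1 Proof of Theorem 1

In this proof, $\lambda,\mu,M_k,u,v,\Delta$ refer to $G_*$, and $\varepsilon=K^{-C_0}$. Since $K\ge2$, taking $C_0$ large absorbs constants.

In Steps 1–4, $n$ is the size of a subsample, and we assume $nS_*^2\ge\varepsilon^{-C_1}$ for a large constant $C_1$. These steps use a constant number of tuning values, each from a grid of size $O(n)$. The algorithm tries all combinations, and we analyze the correct one. We use fewer than ten events, each of which holds with probability at least $0.99$ by Markov's inequality.

Let $\omega$ be the least multiple of $1/n$ with $\omega^2\ge\|u\|^2+|v|$, and let $\bar v$ be the multiple of $1/n$ nearest to $v$. Let $\iota=1$ if $G_*$ is resonant and $\iota=0$ otherwise. Then
$$\omega^2\asymp\|u\|^2+|v|,\qquad \omega^2\lesssim\Delta\le\omega,\qquad|\bar v-v|\le\varepsilon\omega^2.$$
Put $(T_1,T_2,T_3)=(\Delta,\omega^2,\omega^3)$. We have $T_k\gtrsim S_*$ for $k\le2+\iota$.

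**Step 1: Learning the moment functions.** We use the kernel method of [14]. By Bernstein's theorem [15, Ch. 8], a function analytic near a compact interval has uniform polynomial approximations whose error decays geometrically in the degree. Hence there are polynomials $\tilde\sigma,\tilde\psi$ of degree $O(\log(1/\varepsilon))$ with $|\tilde\sigma-\sigma|\le\varepsilon$ on $[-2B,2B]$ and $|\tilde\psi'-\psi'|\le\varepsilon$ on $[-B,B]$. They can be taken bounded on these fixed intervals, so their coefficients are at most $\varepsilon^{-C}$.

For a polynomial $F(x)=\sum_p\langle U_p,x^{\otimes p}\rangle$, let $\|F\|_{\rm pol}$ be the infimum of $\sum_p2^p\|U_p\|$ over such representations, using Euclidean tensor norms. This norm is submultiplicative. Define
$$\tilde\lambda(x)=\tilde\sigma(\beta^{*\top}x+\tau^*),\qquad\tilde\mu(x)=(u^\top x)\int_0^1\tilde\psi'\big((\eta_0+tu)^\top x\big)\,dt.$$
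Then $|\tilde\mu-\mu|\le\varepsilon\|u\|$, $\|\tilde\lambda\|_{\rm pol}\le\varepsilon^{-C}$ and $\|\tilde\mu\|_{\rm pol}\le\varepsilon^{-C}\|u\|$. Substitution in (1) gives polynomials $\tilde M_k$ with
$$|\tilde M_k-M_k|\lesssim\varepsilon T_k,\qquad\|\tilde M_k\|_{\rm pol}\le\varepsilon^{-C}T_k.$$

Let $Q$ be the matrix with entries $(1-X_i^\top X_{i'}/4)^{-1}$. It is the Gram matrix of the features $(2^{-p}x^{\otimes p})_{p\ge0}$. Thus $(\tilde M_k(X_i))_i=Q^{1/2}z$ for some $z$ with $\|z\|\le\varepsilon^{-C}T_k$.

For $j\in\{1,\dots,n\}$, put $L=Q(Q+jI)^{-1}$ and $\widehat M_k=L\,(H_k(R_i))_i$. We have
$$\operatorname{tr}L^2\le\operatorname{tr}Q/j\lesssim n/j,\qquad\|I-L\|\le1,\qquad\|(I-L)Q^{1/2}\|^2\le j.$$
The conditional variance of $H_k(R_i)$ is bounded, so
$$\mathbb E\|\widehat M_k-M_k\|_n^2\lesssim 1/j+\varepsilon^2T_k^2+j\varepsilon^{-2C}T_k^2/n.$$
Taking $j=\lceil(\varepsilon T_k)^{-2}\rceil$, we obtain
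$$\|\widehat M_k-M_k\|_n\lesssim\varepsilon T_k\qquad(k\le2+\iota).\tag{4}$$

**Step 2: Solving for the gate value at each input.** Normalize by
$$m_k=M_k/\omega^k,\qquad t=\mu/\omega,\qquad y=v/\omega^2,\qquad W=t^2+|y|.$$
All of these are bounded. Put $\bar y=\bar v/\omega^2$. Let $\widehat m_k$ be $\widehat M_k/\omega^k$, clipped to a fixed interval containing the range of $m_k$. The error $e=\varepsilon+\sum_{k\le2+\iota}|\widehat m_k-m_k|$ satisfies $\|e\|_n\lesssim\varepsilon$.

For $l\in I_0=[\sigma(-2B),\sigma(2B)]$, equation (1) gives the identity
$$\begin{aligned}\Gamma(l)&:=|yl^2-m_2l+m_1^2|+\iota\,|(m_3-3ym_1)l^2-m_1^3|\\&=|l-\lambda|\,\big\{|yl-\lambda t^2|+\iota\lambda(l+\lambda)|t|^3\big\}.\end{aligned}$$
The expression in braces is at least $cW^2-2\varepsilon$, as three cases show.

- If $y\le\varepsilon$, its first term is at least $cW-2\varepsilon$.
- If $yl\ge2\lambda t^2$, its first term is at least $yl/2\gtrsim W$. This includes the case $v>C_0\|u\|^2$.
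- Otherwise $G_*$ is resonant and $t^2\gtrsim W$, so its second term is $\gtrsim W^{3/2}$.

At each $X_i$, form $\widehat\Gamma$ from $\widehat m_k$ and $\bar y$, and let $\widehat l$ minimize it over a $1/n$-grid of $I_0$. Since $|\widehat\Gamma-\Gamma|\lesssim e$ and $\Gamma$ is Lipschitz with $\Gamma(\lambda)=0$, we get
$$W^2|\widehat l-\lambda|\lesssim e.\tag{5}$$

**Step 3: A pilot estimator.** Put $V=(m_1^2+|y|)^2\asymp W^2$ and $\widehat V=(\widehat m_1^2+|\bar y|)^2$, so that $|\widehat V-V|\lesssim e$. Regress $\sigma^{-1}(\widehat l\,)$ on $\tilde X=(X,1)$ by least squares with weights $\widehat V^2$, and call the result $(\beta',\tau')$. By (5) and the projection property of least squares,
$$\big\|\widehat V\,\tilde X^\top\big((\beta',\tau')-(\beta^*,\tau^*)\big)\big\|_n\lesssim\varepsilon.\tag{6}$$

We claim that $|\mu|+|v|\lesssim\Delta W^{1/2}$. If $|v|\ge\|u\|^2$, this holds because $W\gtrsim1$. Otherwise $\omega\lesssim\Delta$, and $|\mu|+|v|\lesssim\omega W^{1/2}$.

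Now move $(\beta^*,\tau^*)$ by $Bz/2$, where $z$ is a unit vector. Regularity, Lemma 1(a) and the claim give $\mathbb E[W^{1/2}|z^\top\tilde X|]\gtrsim1/K$. Applying Jensen's inequality to the eighth power and using $\|\tilde X\|^2\le2$, we obtain
$$\mathbb E[V^2\tilde X\tilde X^\top]\succeq cK^{-8}I.$$
The matrix $P_n\widehat V^2\tilde X\tilde X^\top$ differs from this one by $O(\varepsilon+n^{-1/2})$ in Frobenius norm. Hence (6) shows that $(\beta',\tau')$ has error $O(K^4\varepsilon)$.

By (4), the function $\widehat\mu=\widehat M_1/\sigma(\beta'^\top X+\tau')$ then satisfies $\|\widehat\mu-\mu\|_n\lesssim K^4\varepsilon\Delta$. Clip $\psi(\eta_0^\top X)+\widehat\mu$ to $\psi([-B,B])$, apply $\psi^{-1}$, and regress on $X$ to get $\eta'$. Proposition 1 and the same Frobenius bound give $P_nXX^\top\succeq cK^{-2}I$. Therefore $G'=(\beta',\tau',\eta',1+\bar v)$ satisfies
$$D(G',G_*)\lesssim K^5\varepsilon\Delta.\tag{7}$$

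**Step 4: Local refinement.** This is the classical refinement of a pilot estimator, carried out on a fresh subsample. Let $\mathbf M^G=(M_k^G)_{k\le4}$ and $\mathbf H=(H_k(R))_{k\le4}$. Let $J$ be the Jacobian of $\mathbf M^G$ in $G$ at $G'$. Starting from $G'$, perform $n$ steps of
$$G\leftarrow G+(P_nJ^\top J)^{-1}P_nJ^\top(\mathbf H-\mathbf M^G).$$

The iteration is unchanged if we use the coordinates $\theta=(\beta,\tau,\eta/\Delta,\nu/\Delta)$ and divide $\mathbf H$ and $\mathbf M^G$ by $\Delta$. We do so in the analysis. Then $D\asymp\Delta\|\theta-\theta^*\|$. On $\|\theta-\theta^*\|\le c$, the first two derivatives of $\mathbf M^G/\Delta$ have bounded operator norm. Indeed, $M_k^G$ is $\lambda_G$ times a polynomial in $(\mu_G,\nu-1)$ without constant term, and each derivative in a prompt coordinate contributes a factor $\Delta$.

Let $J_*$ be the rescaled Jacobian at $\theta^*$. Apply regularity at $\theta^*+sz$ for a unit vector $z$, divide by $s$, and let $s\downarrow0$. Lemma 1(a) and (c) give $\mathbb E\|J_*z\|\gtrsim1/K$, so $\mathbb EJ_*^\top J_*\succeq cK^{-2}I$.

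Put $r=c_1K^{-2}$ with $c_1$ small. By (7), the starting point is within $r$ of $\theta^*$. Thus $\|J-J_*\|\lesssim r$ and $P_nJ^\top J\succeq cK^{-2}I$. While the iterates stay within $r$ of $\theta^*$, Taylor's theorem gives
$$\|\theta_{j+1}-\theta^*\|\le CK^2r\,\|\theta_j-\theta^*\|+Z\le\tfrac12\|\theta_j-\theta^*\|+Z,$$
where $Z=CK^2\|P_nJ^\top(\mathbf H-\mathbf M^{G_*})\|/\Delta$.

Given the pilot, the summands in $Z$ are independent and centred, with bounded second moment. Hence $Z\lesssim K^2/(\sqrt n\Delta)$, which is less than $r/2$. The iterates therefore stay in the ball, and the output satisfies $D\lesssim K^2/\sqrt n$. Altogether, Steps 1–4 succeed with probability at least $1/2$.

**Step 5: Selection.** Let $n$ now be the full sample size. Divide half of the data into $\lceil\log_2n\rceil$ blocks, and run Steps 1–4 on each block with every combination of tuning values. Discard a run if its pilot or an iterate leaves $\Xi$, or if it must invert a matrix with an eigenvalue below $n^{-2}$. Let $\mathcal L$ contain all outputs together with $(0,0,\eta_0,1)$. Let $\widetilde G_n$ maximize the likelihood of the other half of the data over $\mathcal L$.

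Since $\log|\mathcal L|\lesssim\log n$, Lemma 3 in Appendix B, inequality (2) and regularity give
$$\mathbb E\,D^2(\widetilde G_n,G_*)\lesssim K^2\Big(\mathbb E\min_{G\in\mathcal L}D^2(G,G_*)+\frac{\log n}n\Big).$$
The minimum is always $O(\Delta^2)$. If $n/\log n\ge K^CS_*^{-2}$, some block succeeds with probability at least $1-1/n$, and the expected minimum is $O(K^4\log n/n)$. Otherwise $\Delta^2\le K^C(\Delta/S_*)^2\log n/n$. Since $S_*\lesssim\Delta$, both bounds follow.

There are polynomially many runs, each using polynomially many operations. A successful run inverts only polynomially conditioned matrices, and the error recursion of Step 4 is contractive. Polynomially many bits of precision therefore suffice. ∎

### A.2 Proof of Theorem 2

We use the Valiant–Vazirani theorem [16]: if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\mathrm{NP}=\mathrm{RP}$. We may assume that each clause has three distinct variables, because splitting a short clause on another variable preserves the solutions.

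**Step 1: A fixed linear system.** Let $\Phi$ be such a formula in $m$ variables. We use the slack-bit encoding familiar from reductions to subset sum. For each of the $8\binom m3$ possible clauses $j$, introduce bits $p_j,p_j'$ and require
$$\#\{\text{true literals of }j\}+p_j+2p_j'=3+\mathbf 1\{j\in\Phi\}.$$
The solutions correspond bijectively to the satisfying assignments.

Writing each bit as $(1+s_i)/2$, the system becomes
$$As=2\cdot\mathbf 1_\Phi,\qquad s\in\{\pm1\}^N,\qquad N=m+16\tbinom m3.\tag{8}$$
The integer matrix $A$ depends only on $m$, and each row has $\ell_1$ norm 6. The coordinate $s_1$ represents the first variable. Set $d=N+4$, and let $\mathbb D$ consist of these dimensions for all large $m$.

**Step 2: The input distribution.** Let $\mathbf e_1,\dots,\mathbf e_N,\mathbf a,\mathbf r,\mathbf g,\mathbf w$ be the coordinate vectors multiplied by $1/4$. Thus $\eta_0$ is a multiple of $\mathbf w$. Fix a rational $0<\gamma\le\min\{1,B/16\}$, and put $\alpha=\gamma/N$ and $\mathbf o=\mathbf a+\mathbf r$. The set $\mathcal X_d$ contains three kinds of points.

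- *Null points:* $\mathbf a$ and $\mathbf a+\mathbf g$.
- *Probes:* $x-\mathbf g$, $x$ and $x+\mathbf g$, for each of the centres
$$x=\mathbf o,\qquad\mathbf o+\mathbf r,\qquad\mathbf o+\mathbf e_1-\mathbf w/N,\qquad x_j=\mathbf o+\tfrac16\textstyle\sum_iA_{ji}\mathbf e_i.$$
- *Ambiguous points:* $\mathbf o\pm\mathbf e_i$ for $i\le N$, and $x^\dagger=\mathbf o+\mathbf e_1+\mathbf g-\alpha\mathbf a$.

There are at most $4d$ points, each of norm at most $3/4$. Under $P_d$, the input is a uniform point of $\mathcal X_d$ plus an independent uniform vector in $[-2^{-d},2^{-d}]^d$. This perturbation has norm at most $\rho=\sqrt d\,2^{-d}$.

**Step 3: The parameters.** Let $\chi(z)=\psi^{-1}(\psi(0)+z)$. For $t=\pm1$, put $b_t=\chi(\delta e^{-t\alpha/2})$, and write $b_t=\bar b+t\tilde b$. Then $\bar b\asymp\delta$ and $-\tilde b\asymp\alpha\delta$.

Define $\tau_t$ by
$$\sigma\big(\gamma+\alpha(t+\tau_t)\big)=\sigma(\gamma)e^{t\alpha/2}.\tag{9}$$
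A first-order expansion gives $\tau_t\to t(e^\gamma-1)/2$ as $\alpha\to0$. Hence $\gamma/2\le t\tau_t\le\gamma$ for large $N$.

Suppose that (8) has a unique solution $s$. Define $G_*$ by $\tau^*=\tau_{s_1}$, $v^*=v$, and the following table.

| $z$ | $\mathbf e_i$ | $\mathbf a$ | $\mathbf r$ | $\mathbf g$ | $\mathbf w$ |
|---|---|---|---|---|---|
| $\beta^{*\top}z$ | $s_i\alpha$ | $-\tau^*$ | $0$ | $\gamma$ | $s_1\gamma$ |
| $u^{*\top}z$ | $s_i\tilde b$ | $0$ | $\bar b$ | $0$ | $s_1N\tilde b$ |

Let $\mathcal G_d(\delta,v)$ collect these parameters over all uniquely satisfiable $\Phi$. We have $\|\beta^*\|\le8\gamma$ and $\Delta_*\asymp\|u^*\|\asymp\delta$, so $G_*\in\Xi^\circ$. The values at the design points are as follows.

| $x$ | $\tau^*+\beta^{*\top}x$ | $u^{*\top}x$ |
|---|---|---|
| $\mathbf a$ | $0$ | $0$ |
| $\mathbf o$ and $\mathbf o+\mathbf e_1-\mathbf w/N$ | $0$ | $\bar b$ |
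| $\mathbf o+\mathbf r$ | $0$ | $2\bar b$ |
| $x_j$ | $\alpha\mathbf 1\{j\in\Phi\}/3$ | $\bar b+\tilde b\,\mathbf 1\{j\in\Phi\}/3$ |
| $\mathbf o\pm\mathbf e_i$ | $\pm s_i\alpha$ | $b_{\pm s_i}$ |
| $x^\dagger$ | $\gamma+\alpha(s_1+\tau^*)$ | $b_{s_1}$ |

Adding $\pm\mathbf g$ to a point adds $(\pm\gamma,0)$ to its values. Thus the law of $R$ at null points and probes can be computed from $\Phi$ without knowing $s$.

At each ambiguous point, $\eta_0^\top x=0$, and the law of $R$ is one member of a pair from Proposition 2. At $\mathbf o\pm\mathbf e_i$, the pair has $\kappa=\kappa_0:=1/(2\cosh(\alpha/2))$, because $\sigma(t\alpha)=\kappa_0e^{t\alpha/2}$. At $x^\dagger$, it has $\kappa=\sigma(\gamma)$, by (9).

**Step 4: Regularity.** We first prove an inverse bound on the finite set $\mathcal X_d$.

**Lemma 2.** *For $G\in\Xi$, let $\epsilon=\max_{x\in\mathcal X_d,\,k\le2}|M_k^G(x)-M_k^{G_*}(x)|$. Then $D(G,G_*)\lesssim N^3\epsilon$.*

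*Proof.* Here unstarred parameters refer to $G$. Since $\psi'$ and $\lambda_G$ are bounded below,
$$|u^\top x|\lesssim|M_1^G(x)|.\tag{10}$$

Suppose first that $\epsilon\ge c\delta/N^2$, with $c$ small. By (10), $|u^\top x|\lesssim\epsilon+\delta\lesssim N^2\epsilon$ on $\mathcal X_d$. Each of $\mathbf e_i,\mathbf a,\mathbf r,\mathbf g,\mathbf w/N$ is a design point or a difference of two design points. Hence $\|u\|\lesssim N^3\epsilon$. The two moments at $\mathbf a$ give $|v|\lesssim\epsilon+\delta$. The other contributions to $D$ are $O(\delta)$, so the claim holds.

Now suppose that $\zeta:=\epsilon/\delta<c/N^2$. Write $\ell(x)=\tau+\beta^\top x$. Say that a point $x$ has *error* $O(h)$ if
$$|\ell(x)-\ell^*(x)|+|(u-u^*)^\top x|/\delta\lesssim h.$$
The error of a direction $z$ is defined in the same way, with $\beta^\top z$ in place of $\ell(x)$.

*(i) Every probe has error $O(\zeta)$.* At the null points, (10) gives $|u^\top\mathbf a|+|u^\top\mathbf g|\lesssim\epsilon$. Since $\eta_0^\top\mathbf g=0$, we have $\mu_G(x\pm\mathbf g)=\mu_G(x)+O(\epsilon)$ at every centre $x$. Also $\mu_{G_*}(x)\asymp\delta$. Hence the three numbers
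$$z_k=\frac{\delta}{\lambda_G(x+k\mathbf g)\,\mu_G(x)}=\frac\delta{\mu_G(x)}\big(1+e^{-\ell(x)-k\beta^\top\mathbf g}\big),\qquad k=-1,0,1,$$
are within $O(\zeta)$ of their values under $G_*$, which are of order one. They satisfy
$$z_1z_{-1}-z_0^2=\frac\delta{\mu_G(x)}\,(z_1+z_{-1}-2z_0).$$
Under $G_*$, the last factor is at least a constant multiple of $\cosh\gamma-1$. Therefore $\mu_G(x)=\mu_{G_*}(x)+O(\epsilon)$. The gate values at the three probes then follow from $M_1$, with error $O(\zeta)$.

*(ii) Each direction $\mathbf e_i$ is close to one of two states.* Put $h=\beta^\top\mathbf e_i$ and $\Lambda(h)=\chi(\kappa_0\delta(1+e^{-h}))$. Note that $\Lambda(t\alpha)=b_t$. At $\mathbf o\pm\mathbf e_i$ we have $M_1^{G_*}=\kappa_0\delta$. Together with (i) at $\mathbf o$, this gives
$$\bar b\pm u^\top\mathbf e_i=\Lambda(\pm h)+O(\epsilon).\tag{11}$$
For small $\delta$ and $|h|\le B$, we have $|\Lambda'|\lesssim\delta$ and $\Lambda''=\chi'\kappa_0\delta e^{-h}+O(\delta^2)\gtrsim\delta$. The even function $E(h)=\Lambda(h)+\Lambda(-h)$ therefore satisfies
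$$|E(h)-E(\alpha)|\gtrsim\delta\,|h^2-\alpha^2|.$$
Adding the two equations in (11) gives $E(h)=E(\alpha)+O(\epsilon)$. Thus $\big||h|-\alpha\big|\lesssim\zeta/\alpha\lesssim N\zeta$. Using (11) again, there is a sign $s_i'$ with
$$\beta^\top\mathbf e_i=s_i'\alpha+O(N\zeta),\qquad u^\top\mathbf e_i=s_i'\tilde b+O(N\epsilon).$$

*(iii) The signs are correct.* Apply (i) at $x_j$ and $\mathbf o$, and substitute (ii). This gives $\alpha|(As'-As)_j|\lesssim N\zeta$. The integer $(As'-As)_j$ is therefore $O(N^2\zeta)$, and it vanishes because $c$ is small. Uniqueness in (8) gives $s'=s$. Hence each $\mathbf e_i$ has error $O(N\zeta)$.

*(iv) The remaining coordinates.* By (i), the directions $\mathbf r$, $\mathbf g$ and $\mathbf e_1-\mathbf w/N$ have error $O(\zeta)$. So $\mathbf w$ has error $O(N^2\zeta)$.

We now know that $(u-u^*)^\top x^\dagger=O(N\epsilon)$. The value of $M_1$ at $x^\dagger$ then gives $\ell(x^\dagger)-\ell^*(x^\dagger)=O(N\zeta)$. Subtracting the contributions of $\mathbf o$, $\mathbf e_1$ and $\mathbf g$, and dividing by $\alpha$, we get $(\beta-\beta^*)^\top\mathbf a=O(N^2\zeta)$. The value of $\ell(\mathbf o)$ yields $\tau-\tau^*=O(N^2\zeta)$.

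Finally, $v=M_2^G/\lambda_G-\mu_G^2$ at $\mathbf o$, where $|M_2^{G_*}|\lesssim\delta$. Thus $|v-v^*|\lesssim\epsilon$. Altogether, $D\lesssim N^2\epsilon$. ∎

To pass to $P_d$, write $M_k=\lambda\,\Pi_k(\mu,v)$, where $\Pi_k$ is the polynomial in (1). Then
$$M_k^G-M_k^{G_*}=(\lambda_G-\lambda_{G_*})\,\Pi_k(\mu_{G_*},v^*)+\lambda_G\big(\Pi_k(\mu_G,\nu-1)-\Pi_k(\mu_{G_*},v^*)\big).$$
Differentiating in $x$ shows that this function is $CD(G,G_*)$-Lipschitz. Lemmas 1(b) and 2 now give
$$\mathbb E_X\,d_H\big(p_G(\cdot|X),p_{G_*}(\cdot|X)\big)\gtrsim\frac1{4d}\,(cN^{-3}-C\rho)\,D(G,G_*)\gtrsim d^{-4}D(G,G_*).$$
For large $d$, this proves (a).

**Step 5: Simulating the data.** Given $\Phi$, draw $x\in\mathcal X_d$ and its perturbation $X$. If $x$ is a null point or a probe, draw $R$ from the known law at $x$. If $x$ is ambiguous, draw $R$ from the member $t=+1$ of its pair. Return $(X,\,R+\psi(\eta_0^\top X))$.

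Given $(x,X)$, Lemma 1(a) and Proposition 2 bound the KL divergence between the true and simulated laws of $R$ by $C(\rho+|v-\delta^2|+\delta^3)^2$. Also $n\rho^2\to0$. By (3) and Pinsker's inequality, the true and simulated samples are within $1/40$ in total variation, for small $c_0$ and large $d$.

An efficient estimator reads only polynomially many bits. These bits of uniform and Gaussian-mixture variables can be sampled in polynomial time, with a further total variation error of $1/40$.

**Step 6: Recovering the assignment.** By Step 3,
$$s_1\tau^*\ge\gamma/2,\qquad s_1\beta^{*\top}\mathbf w=\gamma,\qquad-s_1u^{*\top}\mathbf w\asymp\Delta_*.$$
For small $c_0$, whenever the chosen event in (b) fails, the corresponding sign computed from $\overline G_n$ equals $s_1$.

Suppose that (b) is false. Then for all large $m$ and every uniquely satisfiable $\Phi$, running $\overline G_n$ on simulated data returns $s_1$ with probability at least $2/3-1/20>0.6$. Amplify this by majority vote, and relabel the variables so that each comes first in turn. This finds the satisfying assignment in randomized polynomial time, so $\mathrm{NP}=\mathrm{RP}$, a contradiction. ∎

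### A.3 Proof of Corollary 1

The three exponents are attained by Proposition 1 and Theorem 1.

Suppose that an efficient estimator has exponent $a<3$ with constant $C'$. Take $\delta=d^{-p}$, $v=\delta^2$ and $n=\lfloor c_0\delta^{-6}\rfloor$. Theorem 2 gives
$$\delta^{2a}\lesssim(d^5\log n)^{C'}\delta^6$$
for infinitely many $d$. This is false if $p(6-2a)>5C'$. The same argument with $v=0$ and $n=\lfloor c_0\delta^{-4}/4\rfloor$ excludes $a<2$ when $\nu^*\le\nu_0$.

For arbitrary estimators, fix $d$ and two members of $\mathcal G_d(\delta,0)$ with opposite $s_1$. Their loss $D$ is $O(\delta)$. By (2), their $n$-sample laws are within $1/2$ in total variation when $n=\lfloor c\delta^{-2}\rfloor$. Le Cam's two-point bound and the separations in Step 6 give a weighted risk of at least $c\delta^{2a}$. Letting $\delta\to0$ excludes $a<1$. ∎

### A.4 Proof of Proposition 3

We use the notation of Appendix A.1. If $|v|>\|u\|$, then $S_*\asymp\Delta$ already. So assume $|v|\le\|u\|$, and put $z_*=u/\|u\|$. It suffices to add a second kind of pilot that uses only $\widehat M_1$. Steps 4 and 5, and (4) with $k=1$, need only $n\Delta^2\ge\varepsilon^{-C}$. We take $\varepsilon$ to be a sufficiently large power of $1/K$.

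We have $M_1(x)=\Delta\,f(x)\,z_*^\top x$ with $f\asymp1$. For each coordinate $j$ and each sign, solve the linear program
$$\min\big\{P_n(-\widehat M_1\,z^\top X)_+:\ \|z\|_\infty\le1,\ z_j=\pm1\big\}.$$
In one of these programs, $z_*/\|z_*\|_\infty$ is feasible. By (4), its normalized solution $\widehat z$ satisfies
$$P_n\big(-(z_*^\top X)(\widehat z^\top X)\big)_+\lesssim\sqrt d\,\varepsilon\lesssim K\varepsilon.$$
By symmetrization and contraction, replacing $P_n$ with $\mathbb E$ costs $O(n^{-1/2})$, uniformly over unit vectors. If $\vartheta$ is the angle between $\widehat z$ and $z_*$, integration over the disc bounds this expectation below by $cK^{-5}\vartheta^3$. Hence $\vartheta\lesssim\varepsilon':=K^2\varepsilon^{1/3}$.

Trying all lengths on a $1/n$-grid gives $\eta'$ with $\|\eta'-\eta^*\|\lesssim\varepsilon'\Delta$. Let $\mu'$ be the corresponding mean shift, and let $\widehat l$ be $\widehat M_1/\mu'$ clipped to $I_0$. Then $\|\mu'(\widehat l-\lambda)\|_n\lesssim\varepsilon'\Delta$.

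Integration over a disc also gives $\mathbb E[(z_*^\top X)^2\tilde X\tilde X^\top]\succeq cK^{-7}I$. As in Step 3 of Appendix A.1, least squares with weights $\mu'^2$ estimates the gate with error $O(K^4\varepsilon')$. Together with $\bar v$, this gives a pilot with $D\lesssim K^6\varepsilon^{1/3}\Delta$, which is accurate enough for Step 4. ∎

## B Proof of Auxiliary Results

### B.1 Proof of Lemma 1

The map $(\mu,v)\mapsto\phi_{\mu,1+v}$ is smooth from $\mathbb R\times(-1,1)$ into $L^2(1/\phi)$, because the variance is less than 2.

(a) Use $d_H^2\le\mathrm{KL}\le\chi^2$ and $q\gtrsim\phi$. The last bound follows from smoothness and
$$q-q'=(\lambda-\lambda')(\phi_{\mu',1+v'}-\phi)+\lambda(\phi_{\mu,1+v}-\phi_{\mu',1+v'}).$$

(b) Apply the Cauchy–Schwarz inequality to $\int H_k(\sqrt q+\sqrt{q'})(\sqrt q-\sqrt{q'})$.

(c) Differentiate the generating function in the parameters and then in $z$. This gives
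$$\sum_{k\ge0}\dot M_{k+1}\frac{z^k}{k!}=\Big(\sum_{j=0}^3a_jz^j\Big)e^{\mu z+vz^2/2}$$
for some $a_0,\dots,a_3$. Multiplying by $e^{-\mu z-vz^2/2}$ and comparing coefficients shows that $|a_j|\lesssim\sum_{k=1}^4|\dot M_k|$. The right side above is the Hermite generating function of $g=\sum_ja_j\partial_\mu^j\phi_{\mu,1+v}$. By Parseval's identity,
$$\|\dot q\|_\phi^2=\sum_{k\ge1}\frac{\dot M_k^2}{k!}\le\sum_{k\ge0}\frac{\dot M_{k+1}^2}{k!}=\|g\|_\phi^2\lesssim\sum_ja_j^2.\qquad∎$$

### B.2 Proof of Proposition 1

Put $\mathsf h^2(G)=\mathbb E_Xd_H^2(p_G(\cdot|X),p_{G_*}(\cdot|X))$ and $L_n(G)=\sum_i\log(p_G/p_{G_*})(Y_i|X_i)$. The following argument is standard; see [17].

**Lemma 3.** *If $\overline G$ takes values in a fixed finite set $\mathcal L\subset\Xi$, then*
$$n\,\mathbb E\,\mathsf h^2(\overline G)\le\log|\mathcal L|-\tfrac12\mathbb EL_n(\overline G).$$
*If $\overline G$ maximizes the likelihood over $\mathcal L$, then $-\mathbb EL_n(\overline G)\le n\min_{G\in\mathcal L}\mathbb E_X\mathrm{KL}(p_{G_*},p_G)$.*

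*Proof.* For fixed $G$, we have $\mathbb Ee^{L_n(G)/2}=(1-\mathsf h^2(G))^n\le e^{-n\mathsf h^2(G)}$. Summing over $\mathcal L$ gives
$$\mathbb E\exp\big(n\mathsf h^2(\overline G)+L_n(\overline G)/2\big)\le|\mathcal L|.$$
Jensen's inequality proves the first claim. The second follows from $L_n(\overline G)\ge L_n(G)$ for $G\in\mathcal L$. ∎

To prove the proposition, move $\eta^*$ by $Bz/2$ for a unit vector $z$. Regularity and Lemma 1(a) give $\mathbb E|z^\top X|\gtrsim1/K$. Thus $\mathbb EXX^\top\succeq cK^{-2}I$, and taking traces gives $d\lesssim K^2$.

Let $\mathcal L$ be a $1/n$-net of $\Xi$ with $\log|\mathcal L|\lesssim d\log n$, and let $\overline G$ be its point nearest to $\widehat G_n$. Since $\|\nabla_G\log p_G(y|x)\|\lesssim1+y^2$ and $L_n(\widehat G_n)\ge0$, we have $\mathbb EL_n(\overline G)\ge-C$. By Lemma 1(a), $\mathsf h(\widehat G_n)\le\mathsf h(\overline G)+C/n$. Lemma 3 and the inequality $D\le K\mathsf h$ complete the proof. ∎

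### B.3 Proof of Proposition 2

A Taylor expansion in $L^2(1/\phi)$ gives
$$q_{\lambda,\mu,v}=\phi\cdot\big(1+M_1H_1+\tfrac12M_2H_2\big)+O(|\mu|^3+|\mu v|+v^2).$$
For the two members of the pair,
$$M_1=\kappa\delta,\qquad M_2=2\kappa\delta^2\cosh(\alpha/2)+\lambda_t(v-\delta^2).$$
Only the last term depends on $t$. The remainder is $O(\delta^3+\delta|v|)$, and $\delta|v|\le\delta^3+|v-\delta^2|$. ∎
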